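# Tight Lower Bounds for Zero-Order Learning in Entropy Regularized Linear-Quadratic Control with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaz, Li and Zhang introduced SB-RPG, a method that learns the gain and covariance of a Gaussian policy from rollout totals. Their setting is entropy regularized linear-quadratic control with a scalar state, $n$ controls and multiplicative noise. We determine, up to constant factors, how many simulated steps this task requires in the worst case. We assume $n\ge40$, a discount $\gamma\in[1/2,1)$, a temperature $\tau\in[1/n,1]$, bounded problem data, eight bounded moments, and a well-scaled admissible initial policy. Write $\bar\tau=\tau/(1-\gamma)$. For small $\epsilon$, reaching optimality gap $\epsilon$ takes order $\bar\tau n^4/\epsilon$ steps. If the learner may only simulate policies whose gap is at most twice the initial gap plus $\epsilon$, it takes order $\bar\tau^2n^6/\epsilon^2$ steps. We find the whole trade-off between these extremes, which has three regimes. We also show that the minimax regret over $T\ge n^3$ steps has order $\tau n^{5/2}\sqrt T$. The lower bounds hold even if every state and stage cost is revealed. The upper bounds use only the feedback of SB-RPG, with rollouts of length at most three.

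## 1 Introduction

Reinforcement learning (RL) builds controllers from simulated experience, so a basic measure of an RL method is how much simulation it needs. Linear-quadratic (LQ) control is the standard setting in which this can be studied exactly.

Fazel et al. [2] proved that policy gradient converges globally on LQ problems, also when gradients are estimated from rollout costs. Malik et al. [3] obtained $\widetilde O(\epsilon^{-2})$ rollouts for one-point estimates, keeping the iterates within a constant multiple of the initial gap. Neshaei Moghaddam et al. [4] reached $\widetilde O(\epsilon^{-1})$ with an estimator that uses the sampled action. For multiplicative noise, Gravell et al. [5] gave polynomial bounds for policy gradient. Coppens and Patrinos [6] obtained the rate $\epsilon^{-1}$ by identification and left the sharp dependence on dimension open.

Entropy regularization builds exploration into the objective [7]. In LQ problems it makes the optimal policy Gaussian, so a covariance matrix must be learned along with the gain. Giegrich et al. [8] and Guo et al. [9] analyzed this joint optimization with exact gradients. Diaz, Li and Zhang [1] treated multiplicative noise and unknown parameters. Their sample based regularized policy gradient (SB-RPG) perturbs the gain and the covariance and records discounted totals of the rollouts. It does not use the sampled actions. Their analysis gives sufficient sample sizes and does not address how many samples are necessary.

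The LQ lower bounds in [10, 11, 12] concern the gain of a system with additive noise. Two other lines of work are closer to our problem. Shamir [13] showed that a quadratic in $d$ variables, observed in additive noise, has optimization error of order $d^2/T$ but regret of order $d\sqrt T$, because queries near the optimum are uninformative. Azizyan et al. [14] showed that seeing one random projection of each sample slows covariance estimation by the square of the dimension. An adaptive lower bound for a related covariance problem appears in [15]. To our knowledge, no sample complexity lower bound was known for the problem of [1].

This paper makes two contributions, both for the class of scalar-state problems in Assumption 2.1.

First, we determine the minimax sample complexity. Say that a learner has *budget* $\Delta\ge\epsilon$ if every policy it simulates has gap at most twice the initial gap plus $\Delta$. For $n\ge40$ and $\epsilon$ below a small constant times $\bar\tau n$, the number of steps needed to reach gap $\epsilon$ has the following order (Theorems 3.1 and 4.1).

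| Budget | Necessary and sufficient number of steps |
|---|---|
| $\epsilon\le\Delta\le\bar\tau$ | $\bar\tau^2n^6/(\epsilon\Delta)$ |
| $\bar\tau\le\Delta\le n\bar\tau$ | $\bar\tau^3n^6/(\epsilon\Delta^2)$ |
| $n\bar\tau\le\Delta\le\infty$ | $\bar\tau n^4/\epsilon$ |

The factor $1/(\epsilon\Delta)$ in the first row reflects the effect found in [13], and the last row reflects the loss found in [14]. Neither result implies ours, because rollout noise is not additive. Its law depends on the unknown parameters, and the sampled cost reveals information about the hidden action. Our main tool is a bound on the Fisher information in the exact joint law of the cost and the next state (Lemma 3.2).

Second, we show that the minimax regret for the regularized objective has order $\tau n^{5/2}\sqrt T$ when $n\ge40$ and $T\ge n^3$ (Theorem 5.1). Thus the randomness of the optimal policy does not spare a zero-order learner from paying for exploration. The best explorations are large rank-one changes of the covariance.

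Section 2 states the model, Section 3 proves the lower bound, Section 4 gives the matching algorithm, and Section 5 treats regret. Theorems are proved where they are stated. The other proofs are in the appendices.

## 2 Formulation

We write $|v|$ for the Euclidean norm, $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with trace zero, and let $X^\circ$ be the orthogonal projection of a matrix $X$ onto $\mathcal S$. Fix a constant $\Lambda\ge4$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that depend only on $\Lambda$.

Following [1], the state $x_t\in\mathbb R$ and the control $u_t\in\mathbb R^n$ obey
$$x_{t+1}=Ax_t+Bu_t+Cx_tw_t^x+u_t^\top Dw_t^u .$$
The vectors $w_t=(w_t^x,w_t^u)$ are i.i.d., with mean zero and identity covariance. They are independent of $x_0$ and of the randomness in the policy. The policy $(K,\Sigma)$, with $\Sigma\succ0$, is $\pi(\cdot|x)=\mathcal N(-Kx,\Sigma)$. Its cost is
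$$f(K,\Sigma)=\mathbb E\sum_{t\ge0}\gamma^t\ell_t,\qquad \ell_t=Qx_t^2+u_t^\top Ru_t+\tau\log\pi(u_t|x_t).$$
We normalize $\mathbb Ex_0^2=1$ and set
$$G=B^\top B+DD^\top,\qquad V_K=A^2+C^2-2ABK+K^\top GK,$$
$$P_K=\frac{Q+K^\top RK}{1-\gamma V_K},\qquad W(\Sigma)=1+\frac{\gamma\operatorname{Tr}(\Sigma G)}{1-\gamma},\qquad\bar\tau=\frac\tau{1-\gamma}.$$
A policy is *admissible* if $\gamma V_K<1$. Its *gap* is $\mathcal E(K,\Sigma)=f(K,\Sigma)-\min f$, where the minimum is over admissible policies. All other policies have gap $\infty$. The learner is given an initial policy $(K_0,\Sigma_0)$, whose gap we denote by $\mathcal E_0$.

**Assumption 2.1.** The numbers $n$, $\gamma\in[1/2,1)$, $\tau\in[1/n,1]$ and $\Lambda$ are known. An *instance* satisfies:

1. $|A|,|C|,\|B\|,\|D\|\le\Lambda$, $\;\Lambda^{-1}\le Q\le\Lambda$, and $\Lambda^{-1}I\preceq R\preceq\Lambda I$.
2. $\|x_0\|_{L^8}\le\Lambda$, and $\|v^\top w_t\|_{L^8}\le\Lambda|v|$ for every $v$.
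3. $K_0$ is admissible, $P_{K_0}\le\Lambda$, and $\Lambda^{-1}\tau I\preceq\Sigma_0\preceq\Lambda\tau I$.

Lemmas 4.7 and 4.8 of [1] assume an almost sure bound on rollout costs. We use the moment condition above in its place. This admits Gaussian noise, which our hard instances use.

For a matrix $X$ with positive eigenvalues $\mu_i$, put $\Phi(X)=\sum_i(\mu_i-1-\log\mu_i)$. If the eigenvalues lie in a fixed compact subset of $(0,\infty)$, then $\Phi(X)$ is comparable to $\sum_i(\mu_i-1)^2$. The next lemma recasts the formulas of [1, Section 2].

**Lemma 2.1 (Gap identity).** *For admissible policies,*
$$f(K,\Sigma)=P_KW(\Sigma)+\frac{\operatorname{Tr}(\Sigma R)}{1-\gamma}-\frac{\bar\tau}2\log\det(2\pi e\Sigma).\tag{1}$$
*Let $K^*$ minimize $P_K$ over admissible gains, and put $P=P_{K^*}$ and $H=R+\gamma PG$. Then $K^*$ minimizes $Q+K^\top RK+\gamma PV_K$ over $\mathbb R^n$, with minimum $P$, and*
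$$\mathcal E(K,\Sigma)=W(\Sigma)(P_K-P)+\frac{\bar\tau}2\Phi\Big(\frac2\tau H\Sigma\Big),\qquad P_K-P=\frac{(K-K^*)^\top H(K-K^*)}{1-\gamma V_K}.\tag{2}$$
*Both $K=K_0$ and $K=K^*$ satisfy $|K|\le\Lambda$ and $1-\gamma V_K\ge\Lambda^{-2}$. Moreover, $W(\Sigma)\lesssim\bar\tau n$ whenever $\|\Sigma\|\lesssim\tau$, and $\mathcal E_0\lesssim\bar\tau n$.*

A *learner* adaptively chooses policies $(K_k,\Sigma_k)$ and rollout lengths $l_k$, possibly at random. Each rollout uses fresh randomness. As in SB-RPG, a rollout of length $l$ returns
$$\widehat f^{(l)}=\sum_{t<l}\gamma^t\ell_t,\qquad\widehat S^{(l)}=\sum_{t<l}\gamma^tx_t^2.\tag{3}$$
An *$(\epsilon,\Delta)$-learner with $T$ steps* always has $\sum_kl_k\le T$. On every instance, with probability at least $3/4$, it outputs a policy of gap at most $\epsilon$ and satisfies
$$\mathcal E(K_k,\Sigma_k)\le2\mathcal E_0+\Delta\quad\text{for all }k.\tag{4}$$
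The choice $\Delta=\infty$ imposes no constraint. Our bounds are stated in terms of
$$\iota(r)=\min\Big\{1,\frac{r+r^2}{n^2}\Big\}.$$
This function is nondecreasing. It satisfies $\iota(r)\le2r/n$, and $\iota(\kappa r)\le\kappa^2\iota(r)$ for $\kappa\ge1$.

## 3 Lower Bounds for Sample Based Methods

In this section $n\ge40$. We strengthen the learner by revealing all states $x_0,\dots,x_l$ and all stage costs of each rollout.

For $\Theta\in\mathcal S$ with $\|\Theta\|\le1/2$, consider the instance
$$A=C=0,\quad B=0,\quad D=(I+\Theta)^{1/2},\quad Q=\frac1\gamma,\quad R=I,\quad x_0=1,\quad(K_0,\Sigma_0)=\Big(0,\frac\tau4I\Big),\tag{5}$$
with standard Gaussian noise. It satisfies Assumption 2.1. Here $G=I+\Theta$, $K^*=0$ and $H=2I+\Theta$, so the optimal covariance is $\frac\tau2(2I+\Theta)^{-1}$.

For any policy, define
$$L=\frac2{\sqrt\tau}\Sigma^{1/2},\qquad\lambda(K,\Sigma)=\min\big\{n,\;n|K|^2+\|L-I\|_F^2\big\}.$$
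The number $\lambda$ measures the distance from the initial policy and does not depend on $\Theta$.

**Lemma 3.1 (Geometry of the hard instances).** *For the instances (5):*

1. *$\mathcal E_0\lesssim\bar\tau\|\Theta\|_F^2$.*
2. *$\lambda(K,\Sigma)\lesssim\mathcal E(K,\Sigma)/\bar\tau+\|\Theta\|_F^2$.*
3. *If one policy has gap at most $\epsilon$ under both $\Theta$ and $\Theta'$, then $\|\Theta-\Theta'\|_F\le20\sqrt{\epsilon/\bar\tau}$.*

Multiply states and actions by $2/\sqrt\tau$. A step whose rescaled mean action is $m$ then has the form
$$y=m+Lz,\qquad c=|z|^2-\tfrac12|y|^2,\qquad s=y^\top Gy,\qquad\xi=\sqrt s\,w,\tag{6}$$
where $z\sim\mathcal N(0,I_n)$ and $w\sim\mathcal N(0,1)$ are independent. Here $y$ is the hidden action and $\xi$ is the next state. The stage cost equals
$$Qx_t^2-\frac\tau2c-\frac\tau2\log\det(2\pi\Sigma).$$
The new data in a step are therefore exactly $(c,\xi)$. Let $Z\in\mathcal S$ be their score, that is, the gradient of their log-likelihood with respect to $\Theta\in\mathcal S$.

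**Lemma 3.2 (Information in one step).** *For every $m\in\mathbb R^n$ and $L\succ0$, we have $\mathbb EZ=0$ and*
$$\mathbb E\|Z\|_F^2\lesssim\iota\big(|m|^2+\|L-I\|_F^2+\|\Theta\|_F^2\big).$$

The score is a conditional expectation of a scalar multiple of $(yy^\top)^\circ$, which has norm of constant order before conditioning. The proof exhibits the cancellation through Gaussian integration by parts, the classical device behind Stein's identity. We integrate along polynomial vector fields tangent to the level sets of the sampled cost, so the resulting identity remains valid after conditioning on that cost.

Let $\mathcal J(\Theta)$ be the trace of the Fisher information of the learner's whole transcript.

**Lemma 3.3 (Information in a transcript).** *Every learner with a bounded number of steps satisfies*
$$\mathcal J(\Theta)\lesssim\mathbb E_\Theta\sum_kl_k\,\iota\big(\lambda(K_k,\Sigma_k)+\|\Theta\|_F^2\big).$$
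*If the learner instead chooses and sees each of at most $T$ actions, then $\mathcal J(\Theta)\le2T$.*

**Lemma 3.4 (Information needed for accuracy $\epsilon$).** *There is an absolute constant $c_0\in(0,1]$ with the following property. For $0<\epsilon\le c_0\bar\tau n$, there is a set $\mathcal K\subset\mathcal S$ on which $\|\Theta\|\le1/2$ and $\|\Theta\|_F^2\lesssim\epsilon/\bar\tau$. If a learner of either kind in Lemma 3.3 reaches gap $\epsilon$ with probability at least $1/2$ for each $\Theta\in\mathcal K$, then*
$$\sup_{\Theta\in\mathcal K}\mathcal J(\Theta)\gtrsim\bar\tau n^4/\epsilon.$$

Bounding Fisher traces of partial observations is a known route to lower bounds [16]. Lemma 3.4 passes from Fisher information to mutual information by the log-Sobolev argument of Aras et al. [17], which has also been used for quantum tomography [18].

**Theorem 3.1 (Lower bound).** *Under Assumption 2.1, let $n\ge40$, $0<\epsilon\le c_0\bar\tau n$ and $\epsilon\le\Delta\le\infty$. Every $(\epsilon,\Delta)$-learner with $T$ steps has*
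$$T\gtrsim\frac{\bar\tau n^4}{\epsilon\,\iota(\Delta/\bar\tau)}.$$
*This holds even if only $D$ is unknown and all states and stage costs are revealed. If the learner may also choose and see its actions, it still needs $T\gtrsim\bar\tau n^4/\epsilon$.*

*Proof.* Take $\mathcal K$ from Lemma 3.4. On $\mathcal K$, Lemma 3.1(1) gives $\mathcal E_0\lesssim\epsilon\le\Delta$. By Lemma 3.1(2), there is a constant $\kappa$ such that every policy obeying (4) has $\lambda\le\kappa\Delta/\bar\tau$.

Modify the learner so that it stops, and outputs the initial policy, before simulating any policy with larger $\lambda$. This rule does not depend on $\Theta$ and does not affect successful runs. Lemmas 3.3 and 3.4 now give
$$\frac{\bar\tau n^4}\epsilon\lesssim\sup_{\mathcal K}\mathcal J\lesssim T\,\iota(\Delta/\bar\tau).$$
For the last claim, use $\mathcal J\le2T$ instead. ∎

The proof allows any fixed constant in place of the $2$ in (4). The theorem covers SB-RPG with arbitrary step sizes, smoothing radii, batch sizes and rollout lengths. It also covers variants with baselines or momentum.

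The analysis in [1, Theorem 4.1] is of descent type: the gap decreases until it reaches the order of $\epsilon$, and the smoothing radii are proportional to $\epsilon$. Theorem 3.1 shows that, for small $\epsilon$, a guarantee for our class that keeps all simulated gaps within $O(\mathcal E_0+\epsilon)$ cannot improve on $\bar\tau^2n^6/\epsilon^2$ steps. The hard instances start at gap $O(\epsilon)$, so this many steps are needed even to reduce the gap by a constant factor.

## 4 Optimality of Rank-One Probing

We now attain the lower bound on all instances of Assumption 2.1, with $A,B,C,D,Q,R$ unknown and with only the feedback (3). Put
$$q_0=Q+K_0^\top RK_0,\qquad V_0=V_{K_0},\qquad t_0=\operatorname{Tr}(\Sigma_0G),\qquad b=GK_0-AB^\top.$$
Fix a batch size $M$. We use two kinds of call, each of which averages over $M$ fresh rollouts of $(K_0,\Sigma)$.

- $F_R(\Sigma)$ averages $\widehat f^{(1)}+\frac\tau2\log\det(2\pi e\Sigma)$. Its mean is $q_0+\operatorname{Tr}(\Sigma R)$.
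- $F_G(\Sigma)$ averages $(\widehat S^{(2)}-1)/\gamma$. Its mean is $V_0+\operatorname{Tr}(\Sigma G)$.

Both means are affine in $\Sigma$, so large perturbations introduce no bias. For a small constant $c_1\in(0,1]$, set
$$\rho=\min\{n,\Delta/\bar\tau\},\qquad a=c_1\max\{\sqrt\rho,\rho\},\qquad h=c_1\sqrt{\rho/n},\qquad\Sigma[v]=\Sigma_0+\tau avv^\top.$$
Note that $a\le n$, $a^2\le n\rho$ and $a^2\asymp n^2\iota(\Delta/\bar\tau)$.

**Algorithm 1 (Rank-one probing).**

1. For $X\in\{R,G\}$, form the symmetric matrix with entries
$$\widehat X_{ii}=\frac{F_X(\Sigma[e_i])-F_X(\Sigma_0)}{\tau a},\qquad\widehat X_{ij}=\frac{F_X\big(\Sigma[\frac{e_i+e_j}{\sqrt2}]\big)-F_X\big(\Sigma[\frac{e_i-e_j}{\sqrt2}]\big)}{2\tau a}\quad(i<j),$$
using new calls for each entry. Let $\bar F_X$ be the average of the $n$ calls $F_X(\Sigma_0)$.
2. Set $\widehat q_0=\bar F_R-\operatorname{Tr}(\Sigma_0\widehat R)$, $\;\widehat t_0=\operatorname{Tr}(\Sigma_0\widehat G)$ and $\widehat V_0=\bar F_G-\widehat t_0$.
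3. For each $i$, let $\bar S_i^\pm$ be the average of $\widehat S^{(3)}$ over $nM$ rollouts of $(K_0\pm he_i,\Sigma_0)$. Set
$$\widehat\zeta_i=\gamma+\gamma^2(\widehat t_0+2\widehat V_0+2h^2\widehat G_{ii}),\qquad\widehat b_i=\frac{\bar S_i^+-\bar S_i^-}{4h\widehat\zeta_i}.$$
4. Choose $\widehat P\in[0,\Lambda]$ to minimize $|\widehat\Psi|$, where
$$\widehat\Psi(p)=\widehat q_0+\gamma p\widehat V_0-p-(\widehat RK_0+\gamma p\widehat b)^\top(\widehat R+\gamma p\widehat G)^{-1}(\widehat RK_0+\gamma p\widehat b).$$
5. With $\widehat H=\widehat R+\gamma\widehat P\widehat G$, output
$$\widehat K=K_0-\widehat H^{-1}(\widehat RK_0+\gamma\widehat P\widehat b),\qquad\widehat\Sigma=\frac\tau2\widehat H^{-1}.$$
If a step is undefined or $\widehat H\not\succ0$, output the initial policy.

The algorithm uses $3n(n+1)M+6n^2M\le12n^2M$ steps. Its analysis rests on three lemmas.

**Lemma 4.1 (Cost of the probes).** *If $c_1$ is small enough in terms of $\Lambda$, every policy simulated by Algorithm 1 satisfies (4).*

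**Lemma 4.2 (Accuracy of the estimates).** *Let $\delta=n^{3/2}/(a\sqrt M)$. If $\delta$ is below a constant depending on $\Lambda$, then with probability at least $3/4$,*
$$\eta:=\|\widehat R-R\|+\|\widehat G-G\|+|\widehat q_0-q_0|+|\widehat V_0-V_0|+|\widehat b-b|\lesssim\delta.$$

**Lemma 4.3 (Perturbation of the optimal policy).** *If $\eta$ is below a constant depending on $\Lambda$, then $\mathcal E(\widehat K,\widehat\Sigma)\lesssim\bar\tau n\eta^2$.*

**Theorem 4.1 (Matching upper bound).** *Under Assumption 2.1, let $0<\epsilon\le\bar\tau n$ and $0<\Delta\le\infty$. With a suitable $M$, Algorithm 1 is an $(\epsilon,\Delta)$-learner with*
$$T\lesssim\frac{\bar\tau n^4}{\epsilon\,\iota(\Delta/\bar\tau)}.$$

*Proof.* Take $M=\lceil\kappa\bar\tau n^4/(a^2\epsilon)\rceil$, where $\kappa\ge1$ is a large constant. Then
$$\delta^2\le\frac{\epsilon}{\kappa\bar\tau n}\le\frac1\kappa.$$
By Lemmas 4.2 and 4.3, with probability at least $3/4$ the output has gap $\lesssim\epsilon/\kappa$. This is at most $\epsilon$ when $\kappa$ is large. Lemma 4.1 gives (4).

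The number inside the ceiling is at least one. Hence $T\lesssim\bar\tau n^6/(a^2\epsilon)$, which is the stated bound. ∎

## 5 The Cost of Exploration

A budget limits each simulated policy separately, whereas regret charges for all of them together. For a learner that runs exactly $T$ steps, define
$$\operatorname{Reg}_T=(1-\gamma)\sum_kl_k\,\mathcal E(K_k,\Sigma_k).$$
The factor $1-\gamma$ converts a discounted gap into a gap per step.

**Theorem 5.1 (Minimax regret).** *Under Assumption 2.1, let $n\ge40$ and $T\ge n^3$.*

1. *For every learner, even one that sees all states and stage costs, there is an instance on which $\operatorname{Reg}_T\gtrsim\tau n^{5/2}\sqrt T$ with probability greater than $1/4$.*
2. *Some learner with feedback (3) has $\operatorname{Reg}_T\lesssim\tau n^{5/2}\sqrt T$ with probability at least $3/4$ on every instance.*

*Proof.* (1) Put $\epsilon=\kappa\bar\tau n^{5/2}/\sqrt T$ with $\kappa\le c_0$. Then $\epsilon\le c_0\bar\tau n$, so Lemma 3.4 supplies a set $\mathcal K$. Suppose that the event
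$$\sum_kl_k\,\mathcal E(K_k,\Sigma_k)\le T\epsilon/3$$
has probability at least $3/4$ for every $\Theta\in\mathcal K$.

Let the learner output the policy used at a uniformly random step. On the event above, Markov's inequality shows that this policy has gap at most $\epsilon$ with conditional probability at least $2/3$. On the same event, Lemma 3.1(2) gives
$$\sum_kl_k\lambda(K_k,\Sigma_k)\le\kappa'T\epsilon/\bar\tau$$
for an absolute constant $\kappa'$. Stop the learner before it would violate this inequality. The modified learner still succeeds with probability at least $1/2$.

Lemmas 3.3 and 3.4, together with $\iota(r)\le2r/n$, give
$$\frac{\bar\tau n^4}\epsilon\lesssim\frac{T\epsilon}{\bar\tau n}.$$
This says $\kappa^2\gtrsim1$, which fails for a small enough constant $\kappa$. So on some instance, $\operatorname{Reg}_T>(1-\gamma)T\epsilon/3$ with probability greater than $1/4$.

(2) Run Algorithm 1 with $\Delta=n\bar\tau$ and $\epsilon=\bar\tau n^{5/2}/\sqrt T$, stopping if $T$ steps are reached. Use its output for the remaining steps.

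By Theorem 4.1, the first phase has $\lesssim n^{3/2}\sqrt T$ steps. By Lemmas 2.1 and 4.1, each has gap $\lesssim n\bar\tau$. With probability at least $3/4$, all later steps have gap at most $\epsilon$. Adding the two contributions proves the bound. ∎

Finally, the $n^6$ rate is tied to two features of [1]: the actions are not recorded, and the noise multiplies the control.

**Proposition 5.1 (Removing either feature).** *Under Assumption 2.1, let $0<\epsilon\le\bar\tau n$.*

1. *On the instances (5), a learner that sees the states and actions reaches gap $\epsilon$ with probability at least $3/4$ in $\lesssim\bar\tau n^4/\epsilon$ steps, while simulating only the initial policy.*
2. *On instances with $D=0$ and $\mathcal E_0\le\bar\tau$, and for $\Delta\le\bar\tau$, the bound of Theorem 4.1 can be divided by $(\tau n)^2$. For fixed $\tau,\gamma,\Delta$, it becomes $O(n^4/\epsilon)$.*

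## References

[1] G. Diaz, L. Li, W. Zhang. Global convergence of policy gradient for entropy regularized linear-quadratic control with multiplicative noise. arXiv:2510.02896.

[2] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

[3] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, M. Wainwright. Derivative-free methods for policy optimization: guarantees for linear quadratic systems. arXiv:1812.08305.

[4] A. Neshaei Moghaddam, A. Olshevsky, B. Gharesifard. Sample complexity of the linear quadratic regulator: a reinforcement learning lens. arXiv:2404.10851.

[5] B. Gravell, P. Mohajerin Esfahani, T. Summers. Learning robust control for LQR systems with multiplicative noise via policy gradient. arXiv:1905.13547.

[6] P. Coppens, P. Patrinos. Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062.

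[7] H. Wang, T. Zariphopoulou, X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. JMLR 21, 2020.

[8] M. Giegrich, C. Reisinger, Y. Zhang. Convergence of policy gradient methods for finite-horizon exploratory linear-quadratic control problems. arXiv:2211.00617.

[9] X. Guo, X. Li, R. Xu. Fast policy learning for linear quadratic control with entropy regularization. arXiv:2311.14168.

[10] S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. COLT, 2019.

[11] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[12] I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni. How are policy gradient methods affected by the limits of control? arXiv:2206.06863.

[13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

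[14] M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898.

[15] M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936.

[16] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR 21, 2020.

[17] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

[18] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.

[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA 10, 2000.

[21] R. Latała. Some estimates of norms of random matrices. Proc. Amer. Math. Soc. 133, 2005.

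## A Proofs in Section 2

### A.1 Proof of Lemma 2.1

The dynamics give
$$\mathbb Ex_{t+1}^2=V_K\,\mathbb Ex_t^2+\operatorname{Tr}(\Sigma G).\tag{7}$$
Hence $\sum_t\gamma^t\mathbb Ex_t^2=W(\Sigma)/(1-\gamma V_K)$. Also
$$\mathbb E\ell_t=(Q+K^\top RK)\mathbb Ex_t^2+\operatorname{Tr}(\Sigma R)-\frac\tau2\log\det(2\pi e\Sigma).$$
Summing over $t$ gives (1).

The function $P_K$ tends to infinity at the boundary of the admissible set and as $|K|\to\infty$, so $K^*$ exists. Consider the quadratic $Q+K^\top RK+\gamma PV_K-P$. It equals $(P_K-P)(1-\gamma V_K)$ for admissible $K$, and it is positive for all other $K$. Its minimum is therefore zero, attained at $K^*$, so it equals $(K-K^*)^\top H(K-K^*)$. This proves the second identity in (2).

Substituting $P_K=(P_K-P)+P$ in (1) shows that $f$ equals $W(\Sigma)(P_K-P)+\frac{\bar\tau}2\Phi(\frac2\tau H\Sigma)$ plus a constant. Both terms are nonnegative and vanish at $(K^*,\frac\tau2H^{-1})$. This proves the first identity.

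If $P_K\le\Lambda$, then $K^\top RK\le\Lambda$ and $1-\gamma V_K\ge Q/\Lambda$. This gives the bounds on $K_0$ and $K^*$. The bound on $W$ follows from $\|G\|\le2\Lambda^2$ and $\bar\tau n\ge1$. The eigenvalues of $\frac2\tau H\Sigma_0$ are bounded above and below, so (2) gives $\mathcal E_0\lesssim\bar\tau n$. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 3.1

By (2), $\mathcal E_0=\frac{\bar\tau}2\Phi(I+\Theta/2)$. This gives part 1.

Let $L_\Theta=(I+\Theta/2)^{-1/2}$ and $X=L_\Theta^{-1}L$. The matrix $X$ has positive eigenvalues, so $\log\det X\le\operatorname{Tr}X-n$. Therefore
$$\Phi\Big(\frac2\tau H\Sigma\Big)=\|X\|_F^2-n-2\log\det X\ge\|X-I\|_F^2\ge\frac34\|L-L_\Theta\|_F^2,$$
and
$$\|L-L_\Theta\|_F^2\le\frac{8\,\mathcal E(K,\Sigma)}{3\bar\tau}.\tag{8}$$
On $[-1/2,1/2]$, the derivative of $t\mapsto(1+t/2)^{-1/2}$ lies in $[-1/2,-1/6]$. By D.1,
$$\tfrac16\|\Theta-\Theta'\|_F\le\|L_\Theta-L_{\Theta'}\|_F\le\tfrac12\|\Theta-\Theta'\|_F.\tag{9}$$
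Part 3 follows, since $12\sqrt{8/3}<20$.

Taking $\Theta'=0$ in (9) and using (8) gives $\|L-I\|_F^2\lesssim\mathcal E/\bar\tau+\|\Theta\|_F^2$. If $\|L-I\|_F^2\ge n/4$, this proves part 2. Otherwise $\|L\|_F^2\ge n/4$, so $\operatorname{Tr}(\Sigma G)\ge\tau n/32$ and $W(\Sigma)\ge\bar\tau n/64$. Then (2) gives $n|K|^2\lesssim\mathcal E/\bar\tau$, and part 2 follows again. ∎

### B.2 Proof of Lemma 3.2

**The score.** Let $\varphi_s$ be the density of $\mathcal N(0,s)$. In the notation of (6), put
$$\psi=\frac{\partial_s\varphi_s(\xi)}{\varphi_s(\xi)}=\frac{w^2-1}{2s},\qquad\chi=\frac{\partial_s^2\varphi_s(\xi)}{\varphi_s(\xi)}=\frac{w^4-6w^2+3}{4s^2}.$$
The joint law of $(z,c)$ does not depend on $\Theta$. Given $c$, the next state has density $\xi\mapsto\mathbb E[\varphi_s(\xi)\mid c]$.

For fixed $\xi\ne0$, the gradient of $\varphi_s(\xi)$ in $\Theta$ has norm at most $2s|\partial_s\varphi_s(\xi)|\lesssim1/|\xi|$. So the conditional density is positive and continuously differentiable in $\Theta$, and
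$$Z=\mathbb E[\psi\,(yy^\top)^\circ\mid c,\xi].$$
Since $\mathbb E[\psi\mid z]=0$, we have $\mathbb EZ=0$. Since $|y|^2\le2s$,
$$\mathbb E\|Z\|_F^2\le\mathbb E[\psi^2|y|^4]\le2.\tag{10}$$

Put $\omega^2=|m|^2+\|L-I\|_F^2+\|\Theta\|_F^2$ and $\beta=\omega+\omega^2$. If $\omega^2>n/100$, then (10) proves the lemma. Assume from now on that $\omega^2\le n/100$, so that $\beta\le n$. It suffices to show $\|Z\|_{L^2}\lesssim\beta/n$.

**Negative moments.** At most $4\omega^2$ eigenvalues of $L$ are below $1/2$. So at least $n'=\lceil n/2\rceil\ge20$ of them are at least $1/2$. In an eigenbasis of $L$, the coordinates of $y$ are independent Gaussians. Shifting a centered Gaussian stochastically increases its absolute value. Thus $8s\ge4|y|^2$ stochastically dominates a chi-square variable with $n'$ degrees of freedom. The eighth negative moment of that variable is
$$\prod_{j=1}^8(n'-2j)^{-1}\le(5/n')^8.$$
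It follows that
$$\|\psi\|_{L^4}\lesssim n^{-1},\qquad\|\chi\|_{L^4}\lesssim n^{-2}.\tag{11}$$

**Integration by parts at fixed cost.** Let $X(z)$ be a polynomial vector field with $X\cdot\nabla c=0$, where all derivatives are in $z$. We claim that
$$\mathbb E\big[\psi\,(z\cdot X-\operatorname{div}X)\mid c,\xi\big]=\mathbb E\big[\chi\,X\cdot\nabla s\mid c,\xi\big].\tag{12}$$
Let $\phi$ be the density of $z$, and let $F$ be smooth with compact support in $\mathbb R^2$. For $\xi\ne0$, the function $s\mapsto\partial_s\varphi_s(\xi)$ extends smoothly to $s=0$. It and its derivative are bounded. The divergence theorem gives
$$\int\operatorname{div}\big[F(c(z),\xi)\,\partial_s\varphi_{s(z)}(\xi)\,\phi(z)X(z)\big]\,dz=0.$$
The term that differentiates $F$ vanishes, because $X\cdot\nabla c=0$. Integrate the remaining terms over $\xi$, which is justified by (11). We obtain
$$\mathbb E\big[F(c,\xi)\big(\chi\,X\cdot\nabla s+\psi(\operatorname{div}X-z\cdot X)\big)\big]=0.$$
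As $F$ is arbitrary, (12) follows.

**Choice of the field.** We have $\nabla c=(2I-L^2)z-Lm$. Put $\alpha=2-\operatorname{Tr}(L^2)/n$. Since $\|L-I\|_F\le\sqrt n/10$, we have $\alpha\in[1/2,3/2]$. Then $\nabla c=\alpha g$, where
$$g=z+r,\qquad r=-\alpha^{-1}\big((L^2)^\circ z+Lm\big).$$
Also put $d=y-z=m+(L-I)z$ and $v=z+2d$. For a fixed $Y\in\mathcal S$, define
$$U=Yv,\qquad X=\frac1n\big[(g\cdot z)\,U-(g\cdot U)\,z\big].$$
Clearly $X\cdot g=0$, so (12) applies.

Both $g$ and $U$ are affine in $z$. Let $J$ be the Jacobian of $g$, which is symmetric. Then
$$\operatorname{div}[(g\cdot z)U]=U\cdot(g+Jz)+(g\cdot z)\operatorname{div}U,$$
$$\operatorname{div}[(g\cdot U)z]=n\,g\cdot U+U\cdot Jz+g\cdot(U-U(0)).$$
Subtracting gives
$$\operatorname{div}X=\frac{g\cdot z}n\operatorname{div}U-g\cdot U+\frac1n\,g\cdot U(0).$$
Here $U(0)=2Ym$. Since $\operatorname{Tr}Y=0$, we have $\operatorname{div}U=2\langle Y,L-I\rangle$. Moreover,
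$$z\cdot X=\frac1n\big[(r\cdot z)(z\cdot U)-|z|^2\,r\cdot U\big],\qquad z\cdot U=y^\top Yy-d^\top Yd.$$
Combining these identities yields
$$y^\top Yy=(z\cdot X-\operatorname{div}X)+\langle Y,E_1\rangle,$$
where
$$E_1=dd^\top-\frac{r\cdot z}n\,zv^\top+\frac{|z|^2-n}n\,rv^\top+\frac{2\,g\cdot z}n(L-I)+\frac2n\,gm^\top.$$

Next, $\nabla s=2LGy$. Put
$$k=LGy-g=(L-I)Gy+\Theta y+d-r.$$
Using $X\cdot g=0$ again, we get $X\cdot\nabla s=2X\cdot k=\langle Y,E_2\rangle$, where
$$E_2=\frac2n\big[(g\cdot z)\,k-(k\cdot z)\,g\big]v^\top.$$
Neither $E_1$ nor $E_2$ depends on $Y$. Applying (12) to a basis of $\mathcal S$ gives the exact identity
$$Z=\mathbb E\big[(\psi E_1+\chi E_2)^\circ\mid c,\xi\big].\tag{13}$$

**Bounding the remainders.** We have $\|(L^2)^\circ\|_F\le\|L^2-I\|_F\le2\beta$ and $|Lm|\le\beta$. For any fixed matrix $\Gamma$, we have $\|\Gamma y\|_{L^2}\le\|\Gamma\|_F(1+\omega)$. Since $(L^2)^\circ$ has trace zero,
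$$\mathbb E(r\cdot z)^2=\alpha^{-2}\big(2\|(L^2)^\circ\|_F^2+|Lm|^2\big)\lesssim\beta^2.$$
These facts give the following bounds in $L^2$, and hence in $L^{16}$ by D.2.

| Quantity | Norm, up to a constant |
|---|---|
| $d$ | $\omega$ |
| $r,\ \ k,\ \ r\cdot z$ | $\beta$ |
| $z,\ \ v,\ \ z\cdot z-n$ | $\sqrt n$ |
| $g,\ \ g\cdot z$ | $n$ |

By Hölder's inequality, the Frobenius norms of the five terms of $E_1$ have $L^4$ norms at most a constant times $\omega^2,\beta,\beta,\omega,\omega$, respectively. So $\|E_1\|_{L^4}\lesssim\beta$. Likewise,
$$\|E_2\|_{L^4}\lesssim\frac1n\big(n\beta+\beta\sqrt n\cdot n\big)\sqrt n\lesssim n\beta.$$
Now (11), (13) and Jensen's inequality give $\|Z\|_{L^2}\lesssim\beta/n$. ∎

### B.3 Proof of Lemma 3.3

Include the learner's random seed in the transcript. Given the past, each step has the form (6) with known $m$ and $L$. The likelihood ratio against $\Theta=0$ is the product of the one-step ratios. By B.2, it is almost surely positive and continuously differentiable in $\Theta$. The one-step scores are martingale differences, so $\mathcal J(\Theta)$ is the expected sum of their squared norms.

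Fix a rollout, condition on everything before it, and write $\lambda=\lambda(K,\Sigma)$. If $\lambda\ge n/16$, then (10) gives the required bound for each step.

Otherwise $|K|\le1/4$ and $\|L\|_F\lesssim\sqrt n$. Let $\xi_t=2x_t/\sqrt\tau$. Since $\tau\ge1/n$, we have $|\xi_0|\le2\sqrt n$. From $\|w\|_{L^4}\|G\|^{1/2}\le2$ we get
$$\|\xi_{t+1}\|_{L^4}\le2\big(|K|\,\|\xi_t\|_{L^4}+\|Lz\|_{L^4}\big)\le\tfrac12\|\xi_t\|_{L^4}+2\|Lz\|_{L^4}.$$
Thus $\|\xi_t\|_{L^4}\lesssim\sqrt n$ for all $t$. The mean action $m_t=-K\xi_t$ therefore satisfies $\mathbb E|m_t|^2\lesssim\lambda$ and $\mathbb E|m_t|^4\lesssim\lambda^2$. By Lemma 3.2, each step contributes $\lesssim\iota(\lambda+\|\Theta\|_F^2)$. Summing proves the first claim.

If the learner chooses $y$, the score is $\psi(yy^\top)^\circ$, or zero when $y=0$. Its conditional second moment is at most $2$, as in (10). ∎

### B.4 Proof of Lemma 3.4

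Let $N=\dim\mathcal S\ge n^2/2$, and set
$$\sigma^2=\frac{400e^3\epsilon}{\bar\tau N},\qquad\mathcal K=\{\Theta\in\mathcal S:\|\Theta\|\le5\sigma\sqrt n\}.$$
On $\mathcal K$ we have $\|\Theta\|^2\lesssim\epsilon/(\bar\tau n)$. So $\|\Theta\|_F^2\lesssim\epsilon/\bar\tau$, and $\|\Theta\|\le1/2$ if $c_0$ is small.

If $\Gamma$ has independent standard normal entries, then $\Gamma^\circ$ is a standard Gaussian on $\mathcal S$. By D.2,
$$\mathbb E\|\Gamma^\circ\|\le2\sqrt n+n^{-1/2}\le\tfrac52\sqrt n.$$
Hence $\sigma\Gamma^\circ\in\mathcal K$ with probability at least $1/2$. Let $\nu$ be its law conditioned on this event, and draw $\Theta\sim\nu$.

By Lemma 3.1(3), the parameters for which a fixed policy has gap at most $\epsilon$ lie in a Frobenius ball of squared radius $400\epsilon/\bar\tau=e^{-3}\sigma^2N$. By D.2, such a ball has $\nu$-measure at most $2e^{-N}$.

Let $\mathcal I$ be the mutual information between $\Theta$ and the transcript. Success has probability at least $1/2$ under their joint law, and at most $2e^{-N}$ under the product of their laws. Data processing for relative entropy gives
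$$\mathcal I\ge\tfrac12(N-\log2)-\log2\ge N/4.$$

For an upper bound, fix a transcript and apply D.3 to its likelihood ratio, viewed as a function of $\Theta$. Integrating over transcripts under $\Theta=0$ gives
$$\mathcal I\le\frac{\sigma^2}2\int\mathcal J\,d\nu.$$
Therefore $\sup_{\mathcal K}\mathcal J\ge N/(2\sigma^2)\gtrsim\bar\tau n^4/\epsilon$. ∎

## C Proofs in Sections 4 and 5

### C.1 Proof of Lemma 4.1

In this proof the hidden constants do not depend on $c_1$. We show that each probe raises the cost by at most a constant times
$$c_1\big(\sqrt{\mathcal E_0\bar\tau\rho}+\bar\tau\rho\big).\tag{14}$$
Since $\bar\tau\rho\le\Delta$, the increase is then at most $\mathcal E_0+\Delta$ for small $c_1$.

**Covariance probes.** Let $H_0=R+\gamma P_{K_0}G$. By (1),
$$\mathcal E_0\ge f(K_0,\Sigma_0)-\min_\Sigma f(K_0,\Sigma)=\frac{\bar\tau}2\Phi(Y_0),\qquad Y_0=\frac2\tau\Sigma_0^{1/2}H_0\Sigma_0^{1/2}.$$
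The eigenvalues of $Y_0$ are bounded above and below. Also $H_0-\frac\tau2\Sigma_0^{-1}=\frac\tau2\Sigma_0^{-1/2}(Y_0-I)\Sigma_0^{-1/2}$. Hence
$$\Big\|H_0-\frac\tau2\Sigma_0^{-1}\Big\|_F\lesssim\sqrt{\mathcal E_0/\bar\tau}.\tag{15}$$
For a unit vector $v$, (1) gives
$$f(K_0,\Sigma[v])-f(K_0,\Sigma_0)=\bar\tau\Big[a\,v^\top H_0v-\tfrac12\log\big(1+a\tau\,v^\top\Sigma_0^{-1}v\big)\Big].$$
If $\rho\ge1$, this is $\lesssim\bar\tau a=c_1\bar\tau\rho$. If $\rho<1$, then $\log(1+x)\ge x-x^2/2$ and (15) bound it by a constant times $\bar\tau(a\sqrt{\mathcal E_0/\bar\tau}+a^2)$. Since $a=c_1\sqrt\rho$ in this case, we obtain (14).

**Gain probes.** Let $K=K_0\pm he_i$. Then $|V_K-V_0|\lesssim h\le c_1$, so $1-\gamma V_K\ge\Lambda^{-2}/2$ for small $c_1$. The second identity in (2), with $|K_0-K^*|\le2\Lambda$, gives
$$|P_K-P_{K_0}|\lesssim h|K_0-K^*|+h^2.$$
The cost changes by $W(\Sigma_0)(P_K-P_{K_0})$. By Lemma 2.1,
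$$W(\Sigma_0)|K_0-K^*|^2\lesssim\mathcal E_0,\qquad W(\Sigma_0)h^2\lesssim c_1^2\bar\tau\rho.$$
This gives (14). ∎

### C.2 Proof of Lemma 4.2

**Noise level.** Every probe has $|K|\lesssim1$ and $\operatorname{Tr}\Sigma\lesssim\tau n$. We have $|Bu|^2+|D^\top u|^2=u^\top Gu$. The dynamics, Assumption 2.1 and D.2 therefore give
$$\|x_{t+1}\|_{L^8}\lesssim\|x_t\|_{L^8}+\sqrt{\operatorname{Tr}(\Sigma G)}.$$
So for $l\le3$,
$$\|\widehat S^{(l)}\|_{L^4}\lesssim1+\operatorname{Tr}(\Sigma G).\tag{16}$$
One sample in a call $F_R$ equals $Qx_0^2+u_0^\top Ru_0-\frac\tau2(|z|^2-n)$, where $z$ is the standardized action noise. Since $\tau n\ge1$, one sample of either call has centered $L^4$ norm $\lesssim\tau n$. Averaging $M$ independent samples reduces this to $\lesssim\tau n/\sqrt M$.

**The matrices.** For $X\in\{R,G\}$, the entries of $\widehat X-X$ on and above the diagonal are independent and centered. Their $L^4$ norms are $\lesssim n/(a\sqrt M)=\delta/\sqrt n$. By D.4,
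$$\mathbb E\|\widehat X-X\|\lesssim\delta.$$

**The scalars.** By the same independence, $\operatorname{Tr}(\Sigma_0(\widehat X-X))$ has $L^2$ norm $\lesssim\|\Sigma_0\|_F\,\delta/\sqrt n\lesssim\delta$. The standard deviation of $\bar F_X$ is $\lesssim\sqrt{n/M}\le\delta$. Thus the errors of $\widehat q_0$, $\widehat t_0$ and $\widehat V_0$ have $L^2$ norms $\lesssim\delta$.

**The vector $b$.** Under $(K,\Sigma_0)$, equation (7) gives
$$\mathbb E\widehat S^{(3)}=1+\gamma(V_K+t_0)+\gamma^2(V_K^2+V_Kt_0+t_0).$$
Also $V_{K_0\pm he_i}=V_0\pm2hb_i+h^2G_{ii}$. Therefore $\mathbb E(\bar S_i^+-\bar S_i^-)=4h\zeta_ib_i$, where
$$\zeta_i=\gamma+\gamma^2(t_0+2V_0+2h^2G_{ii})\ge\frac{1+t_0}4.$$
Let $\varrho_i=(\bar S_i^+-\bar S_i^-)/(4h\zeta_i)-b_i$. By (16), $\mathbb E\varrho_i^2\lesssim1/(h^2nM)$. Since $a^2\le n\rho$,
$$\mathbb E|\varrho|^2\lesssim\frac n{\rho M}\lesssim\delta^2.$$

Apply Markov's inequality to the sum of $|\varrho|$, the two matrix errors and the three scalar errors. With probability at least $3/4$, all of them are $\lesssim\delta$. On this event, for small $\delta$, we have $\max_i|\zeta_i/\widehat\zeta_i-1|\lesssim\delta$. Finally, $\widehat b_i=(b_i+\varrho_i)\zeta_i/\widehat\zeta_i$ and $|b|\lesssim1$, so $|\widehat b-b|\lesssim\delta$. ∎

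### C.3 Proof of Lemma 4.3

For $p\ge0$, let
$$\Psi(p)=\min_K\,[Q+K^\top RK+\gamma pV_K]-p.$$
Completing the square around $K_0$ shows that $\Psi$ is given by the formula for $\widehat\Psi$ with the true coefficients. It also shows that
$$K^*=K_0-H^{-1}(RK_0+\gamma Pb).$$

The function $\Psi$ is concave, with $\Psi(0)=Q$ and $\Psi(P)=0$. Hence
$$|\Psi(p)|\ge\frac QP|p-P|\ge\Lambda^{-2}|p-P|\qquad(p\ge0).$$
All coefficients of $\Psi$ are bounded, and $R+\gamma pG\succeq\Lambda^{-1}I$. So for small $\eta$ we have $|\widehat\Psi-\Psi|\lesssim\eta$ on $[0,\Lambda]$. Since $P\le\Lambda$, it follows that $|\widehat\Psi(\widehat P)|\le|\widehat\Psi(P)|\lesssim\eta$. Thus $|\widehat P-P|\lesssim\eta$.

Consequently $\|\widehat H-H\|\lesssim\eta$ and $|\widehat K-K^*|\lesssim\eta$. For small $\eta$, we get $\widehat H\succ0$, $\|\widehat\Sigma\|\lesssim\tau$ and $1-\gamma V_{\widehat K}\ge\Lambda^{-2}/2$.

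The first term of the gap in (2) is now $\lesssim\bar\tau n\eta^2$. The $n$ eigenvalues of $\frac2\tau H\widehat\Sigma=H\widehat H^{-1}$ are within a constant times $\eta$ of one. So the second term is also $\lesssim\bar\tau n\eta^2$. ∎

### C.4 Proof of Proposition 5.1

(1) Under the initial policy, $y=z$ in (6). The observed matrix $\frac12\xi^2(zz^\top-I)$ has mean $I+\Theta$, and its expected squared Frobenius norm is $\lesssim n^4$.

Average $M$ independent copies, subtract $I$, and project in Frobenius norm onto the convex set $\{\Theta\in\mathcal S:\|\Theta\|\le1/2\}$. The result satisfies $\mathbb E\|\widehat\Theta-\Theta\|_F^2\lesssim n^4/M$. By (2), the policy $(0,\frac\tau2(2I+\widehat\Theta)^{-1})$ has gap $\lesssim\bar\tau\|\widehat\Theta-\Theta\|_F^2$. Markov's inequality finishes the proof.

(2) Now $G=B^\top B$ has rank at most one, $\rho\le1$ and $a\le1$. Every probe has $\|\Sigma\|\lesssim\tau$, so the right side of (16) is $\lesssim1$. Up to an additive constant, one sample of $F_R$ equals
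$$q_0x_0^2-2x_0K_0^\top R\Sigma^{1/2}z+z^\top\Sigma^{1/2}\Big(R-\frac\tau2\Sigma^{-1}\Big)\Sigma^{1/2}z.$$
The matrices $R-H_0$ and $\tau(\Sigma^{-1}-\Sigma_0^{-1})$ have rank at most one and bounded norm. Together with (15) and $\mathcal E_0\le\bar\tau$, this gives $\|R-\frac\tau2\Sigma^{-1}\|_F\lesssim1$. So the sample has centered $L^4$ norm $\lesssim1$.

The proof of Lemma 4.2 therefore applies with noise level $1$ in place of $\tau n$, and with
$$\delta'=\frac{\sqrt n}{\tau a\sqrt M}$$
in place of $\delta$. Its other two requirements, $n/M\lesssim\delta'^2$ and $n/(\rho M)\lesssim\delta'^2$, hold because $\tau^2a^2\le\rho\le1$. Taking $M=\lceil\kappa\bar\tau n^2/(\tau^2a^2\epsilon)\rceil$ in the proof of Theorem 4.1 gives the claim. ∎

## D Standard Matrix and Gaussian Inequalities

**D.1 Functions of symmetric matrices.** Let $X,Y$ be symmetric, with orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$. For every real function $\theta$ defined on their spectra,
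$$\|\theta(X)-\theta(Y)\|_F^2=\sum_{i,j}\big(\theta(x_i)-\theta(y_j)\big)^2(u_i\cdot v_j)^2.$$
Upper and lower Lipschitz bounds on $\theta$ therefore carry over to the Frobenius norm.

**D.2 Gaussian estimates.** We use three standard facts.

- For a scalar or vector polynomial of fixed degree in a Gaussian vector, each $L^p$ norm with $p<\infty$ is at most a dimension-free constant times the $L^2$ norm [19].
- An $n\times n$ matrix with independent standard normal entries has expected spectral norm at most $2\sqrt n$.
- A ball of squared radius $e^{-3}N$ in $\mathbb R^N$ has standard Gaussian measure at most $e^{-N}$. Indeed, the centered ball has the largest measure by Anderson's inequality. For $t<1$, Chernoff's bound gives measure at most $(te^{1-t})^{N/2}$ to the centered ball of squared radius $tN$.

**D.3 Logarithmic Sobolev inequality** (Bakry–Émery; see [20] for convex domains). Let $\nu$ be $\mathcal N(0,\sigma^2I)$ conditioned on a convex body. For every positive $C^1$ function $F$,
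$$\int F\log\frac F{\int F\,d\nu}\,d\nu\le\frac{\sigma^2}2\int\frac{|\nabla F|^2}F\,d\nu.$$

**D.4 Latała's inequality** [21]. If $X$ has independent centered entries, then $\mathbb E\|X\|$ is at most an absolute constant times
$$\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}.$$
Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, each of $L^4$ norm at most $t$. Applying the inequality to its two triangular parts bounds its expected spectral norm by a constant times $t\sqrt n$.
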